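# Error estimates for greedy algorithms and rank-one tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove Lebesgue-type inequalities for greedy approximation by rank-one tensors of order $d$ over real Hilbert spaces, with exact greedy steps. The estimates do not depend on the dimensions of the spaces. After $m^d$ steps the error of Orthogonal Matching Pursuit (OMP) is within a factor $C(m,d)$ of the best rank-$m$ error. After an exponentially large number of steps, depending only on $m$ and $d$, the factor is $1$. In dimensions at least $m$, no factor is possible with fewer than $(m/(d-1))^{d-1}$ steps. A two-stage greedy algorithm reaches the factor $1$ with $O_d(m^{d-1}\log 2m)$ terms.

We also show that the Pure Greedy Algorithm has the optimal order of convergence on every periodic Sobolev ball in $L_2$. The same holds for projection pursuit on the Euclidean ball. In contrast, in an infinite-dimensional space, OMP satisfies no Lebesgue-type inequality with $m\ge2$ for a dictionary parametrized analytically by a compact subset of $\mathbb R^p$.

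**Keywords:** Orthogonal matching pursuit, Lebesgue inequalities, tensor rank, projection pursuit, $m$-term approximation.

**AMS classification:** 41A25 (15A69, 41A46, 41A65)

## 1 Introduction

This paper is about the accuracy of greedy algorithms for dictionaries which have no incoherence at all. Our main example is the set of rank-one tensors.

Let $\mathcal H$ be a real Hilbert space. A dictionary is a set $\mathbf\Phi=-\mathbf\Phi$ of unit vectors, called atoms, with dense linear span. We put
$$\|h\|_*=\sup_{\phi\in\mathbf\Phi}\langle h,\phi\rangle .$$
We assume that this supremum is always attained, as it is in all our examples, and call a maximizer a *best atom* for $h$. Starting from $f_0=r_0=f$, we consider two algorithms.

- Orthogonal Matching Pursuit (OMP) takes a best atom $\phi_{k+1}$ for $f_k$. The residual $f_{k+1}$ is $f$ minus its orthogonal projection onto $\operatorname{span}\{\phi_1,\dots,\phi_{k+1}\}$.
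- The Pure Greedy Algorithm (PGA) takes a best atom $\phi$ for $r_k$ and sets $r_{k+1}=r_k-\langle r_k,\phi\rangle\phi$.

Our upper estimates hold however ties are broken. Let $\Sigma_m$ be the set of linear combinations of $m$ atoms, and let $\sigma_m(f)=\operatorname{dist}(f,\Sigma_m)$.

Bechler and Wojtaszczyk [3] ask which properties of $\mathbf\Phi$ bring the error of OMP close to $\sigma_m(f)$. They distinguish two relaxations of exact optimality, a large constant and additional steps. Both appear in the inequality
$$\|f_{\eta(m)}\|\le C_m\,\sigma_m(f),\qquad f\in\mathcal H. \tag{1.1}$$
For random dictionaries they show how to trade the first for the second. Zhang [26] later proved (1.1) with $\eta(m)=O(m)$ and bounded $C_m$ under the restricted isometry property, which settles the conjecture of [3]; see also [6].

These theorems need uniformly separated atoms. For continuous dictionaries, Elvira, Gribonval, Soussen and Herzet [11] prove exact recovery for certain non-smooth kernels, and observe that two steps do not recover a sum of two Gaussians. Our Theorem 2.3 shows that for compact analytic dictionaries in infinite dimension no bounded number of steps repairs this failure.

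Now let $\mathcal H=H_1\otimes\dots\otimes H_d$ with $d\ge2$, and let $\mathbf\Phi$ consist of the tensors $x_1\otimes\dots\otimes x_d$ of norm one. For $d=2$ both algorithms are exactly optimal, by the Schmidt–Eckart–Young theorem. For $d\ge3$ a best rank-$m$ approximation need not exist [8], and a greedy step can increase the rank [23]. Nevertheless, we prove that for all $f$, $m\ge1$ and $n\ge0$
$$\|f_{m^d+n}\|\le\max\Big(1,\frac{A}{\sqrt{n+1}}\Big)\sigma_m(f),\qquad A=(21\,d\,m^{d-1})^{m^d+2}. \tag{1.2}$$
Thus (1.1) holds with $\eta(m)=m^d$, and it holds with $C_m=1$ for a larger $\eta(m)$. For PGA we prove
$$\|r_k\|^2\le\sigma_m(f)^2+(1-m^{1-d})^k\|f\|^2. \tag{1.3}$$
We also give a two-stage greedy algorithm which finds $g$ with
$$\|f-g\|\le\sigma_m(f),\qquad g\in\Sigma_k,\quad k=O_d(m^{d-1}\log 2m). \tag{1.4}$$

All three estimates hold with $\sigma_m$ replaced by the smaller error $\tau_m$ of best Tucker approximation, defined in (2.2). For $\tau_m$, the number of terms in (1.4) is optimal among all methods, up to the logarithm. As an application, PGA converges at the optimal rate $k^{-s/(d-1)}$ on the Sobolev class $H^s$, for every $s>0$. This holds both for products of univariate functions on the torus and for ridge functions on the ball. In the second case PGA is the projection pursuit algorithm of [14, 15].

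As far as we know, no inequality (1.1) independent of the dimensions was available for $d\ge3$ and $m\ge2$. The closest results are the following.

- The linear rate for greedy rank-one approximation in [20] depends on the dimensions of the $H_i$. In (1.3) these are replaced by $m$.
- For elements of the convex hull of an arbitrary dictionary, the guaranteed rates are $k^{-1/2}$ for OMP [10] and about $k^{-0.182}$ for PGA, see [16].
- Among non-greedy methods, the truncated multilinear singular value decomposition [7] gives the factor $\sqrt d$ with $m^{d-1}$ terms. The algorithms of [22] give the factor $1+\varepsilon$ with $O_d((m/\varepsilon)^{d-1})$ terms.

These non-greedy methods run in polynomial time, whereas finding a best atom is NP-hard for $d\ge3$ [13]. We count steps and terms, not arithmetic operations.

## 2 Dictionaries

The estimates (1.2) and (1.3) use only a few properties of rank-one tensors, which we now isolate. Let
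$$\|g\|_1=\sup\{\langle g,h\rangle:\|h\|_*\le1\}\in[0,\infty].$$
Then $\|g\|_*\le\|g\|\le\|g\|_1$, and $\|\sum c_j\phi_j\|_1\le\sum|c_j|$ for any atoms $\phi_j$.

**Definition 1.** Let $V\subset\mathcal H$ be a finite-dimensional subspace, $P$ the orthogonal projection onto $V$, and $Q=I-P$. Given $\kappa,a\ge1$, we call $V$ *$(\kappa,a)$-stable* if, for all $\phi\in\mathbf\Phi$ and $h\in\mathcal H$,

- (S1) $P\phi\in\Sigma_1$;
- (S2) $\|Ph\|\le\sqrt\kappa\,\|h\|_*$;
- (S3) $\|Q\phi\|_1\le a\|Q\phi\|$.

Since $\langle Ph,h'\rangle=\langle Ph,Ph'\rangle$, condition (S2) implies
$$\|Ph\|_1\le\sqrt\kappa\,\|Ph\|\le\kappa\|h\|_*. \tag{2.1}$$

For rank-one tensors best atoms exist, because $\langle h,x_1\otimes\dots\otimes x_d\rangle$ is weakly continuous on the product of the unit balls.

**Proposition 2.1.** *For the dictionary of rank-one tensors, every subspace $V=V_1\otimes\dots\otimes V_d$ with $\dim V_i\le m$ is $(m^{d-1},\sqrt d)$-stable.*

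*Proof.* We have $P=P_1\otimes\dots\otimes P_d$, where $P_i$ projects onto $V_i$. This gives (S1).

Expanding in orthonormal bases of $V_2,\dots,V_d$, we write $Ph$ as an orthogonal sum of at most $m^{d-1}$ elements of $\Sigma_1$. Hence
$$\|Ph\|^2=\langle h,Ph\rangle\le m^{(d-1)/2}\|h\|_*\|Ph\|,$$
which is (S2). Finally,
$$Q(x_1\otimes\dots\otimes x_d)=\sum_{i=1}^d P_1x_1\otimes\dots\otimes P_{i-1}x_{i-1}\otimes(x_i-P_ix_i)\otimes x_{i+1}\otimes\dots\otimes x_d$$
is an orthogonal sum of $d$ elements of $\Sigma_1$. This gives (S3). $\square$

Every element of $\Sigma_m$ lies in such a subspace, so
$$\tau_m(f):=\inf_{\dim V_i\le m}\operatorname{dist}(f,V_1\otimes\dots\otimes V_d)\le\sigma_m(f). \tag{2.2}$$

Our second example is $\mathcal H=L_2(B^d)$, where $B^d$ is the Euclidean unit ball, with the dictionary of all normalized ridge functions $x\mapsto u(\xi\cdot x)$, $\xi\in S^{d-1}$.

**Proposition 2.2.** *For the dictionary of ridge functions, the space of polynomials of degree less than $m$ is $(m^{d-1},1)$-stable.*

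*Proof.* Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ which are orthogonal to all polynomials of lower degree. Then $\dim\mathcal P_j=\binom{j+d-1}{d-1}\le(j+1)^{d-1}$. Let $h_j$ be the projection of $h$ onto $\mathcal P_j$, and let $U_{j,\xi}$ be the Gegenbauer ridge polynomial $C_j^{d/2}(\xi\cdot x)$, normalized in $L_2(B^d)$.

We use three facts from [19, Section 3]. First, $U_{j,\xi}\in\mathcal P_j$. Second, $(U_{j,\xi})_{j\ge0}$ is an orthonormal basis of the ridge functions with direction $\xi$. Third, for the normalized measure on the sphere,
$$\int_{S^{d-1}}\langle h,U_{j,\xi}\rangle^2\,d\xi=\frac{\|h_j\|^2}{\dim\mathcal P_j}.$$

By the first two facts, $P$ and $Q$ map ridge functions to ridge functions. This gives (S1) and (S3). Moreover,
$$\|h\|_*^2=\max_\xi\sum_j\langle h,U_{j,\xi}\rangle^2 .$$
The maximum exists because the series is dominated by $\sum\|h_j\|^2$. Bounding the maximum from below by the average gives (S2). $\square$

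In an infinite-dimensional space, both examples involve infinitely many parameters. The next theorem shows how differently dictionaries with finitely many parameters behave. It covers normalized Gaussians, exponentials and logistic neurons whose parameters range over a compact box.

**Theorem 2.3.** *Let $\Omega\subset\mathbb R^p$ be open, $\phi:\Omega\to\mathcal H$ real analytic, and $K\subset\Omega$ compact. Suppose that $\mathbf\Phi=\pm\phi(K)$ is a dictionary. Then (1.1) holds for $m=2$, with some finite $\eta(2)$ and $C_2$, if and only if $\dim\mathcal H<\infty$.*

*Proof.* If $\dim\mathcal H=N$, then $f_N=0$ for every $f$. For the converse, we first show that for every $n$ there is a constant $M_n\ge1$ with
$$\|g\|\le M_n\|g\|_*,\qquad g\in\Sigma_n. \tag{2.3}$$

Put $F(y)=\sum_{i\le n}c_i\phi(x_i)$, where $y=(x_1,\dots,x_n,c)$, and fix $y_0\in K^n\times S^{n-1}$. The ring of real analytic germs at $y_0$ is Noetherian. Hence the ideal generated by the functions $F_h=\langle F,h\rangle$, $h\in\mathcal H$, is generated by finitely many of them, say $F_{h_1},\dots,F_{h_l}$. It follows that the closed, convex, symmetric sets
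$$\Big\{h:\ |F_h(y)|\le j\max_i|F_{h_i}(y)|\ \text{ whenever }|y-y_0|<1/j\Big\},$$
with $j$ ranging over large integers, cover $\mathcal H$. By Baire's theorem one of them contains a ball about $0$. So $\|F\|\le C\max_i|F_{h_i}|$ near $y_0$.

Choose finite combinations $h_i'$ of atoms with $\|h_i-h_i'\|\le1/(2C)$. Then, near $y_0$,
$$\|F\|\le2C\max_i|F_{h_i'}|\le C'\|F\|_* .$$
Compactness and homogeneity give (2.3).

Now suppose that OMP recovers every $g\in\Sigma_2$ within $N$ steps. Its residuals $g_k$ belong to $\Sigma_{N+2}$. If $g_k\ne0$, let $z$ be the component of the next atom orthogonal to the previous ones. Then $\|g_k\|_*=\langle g_k,z\rangle$, so $\|z\|\ge1/M_{N+2}$. The Gram matrix of the selected atoms therefore has determinant at least $M_{N+2}^{-2N}$ and trace at most $N$. Its least eigenvalue is bounded below independently of $g$. Consequently there is $M$ such that $\|g\|_1\le M\|g\|$ on $\Sigma_2$.

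Take a finite $1/(2M)$-net in $\mathbf\Phi$ and a vector $h$ orthogonal to it. For any atom $u$ and a nearest point $v$ of the net,
$$\langle h,u\rangle=\langle h,u-v\rangle\le\tfrac12\|h\|_* .$$
Thus $h=0$, and the net spans $\mathcal H$. $\square$

## 3 Main results

The following two theorems hold for any dictionary. By Proposition 2.1 and (2.2) they imply (1.2) and (1.3).

**Theorem 3.1.** *Let $V$ be $(\kappa,a)$-stable, $\dim V\le D$, and $A=(21a^2\kappa)^{D+2}$. Then for every $f\in\mathcal H$ and $n\ge0$ the residuals of OMP satisfy*
$$\|f_{D+n}\|^2\le\|Qf\|^2+\Big(\frac{A^2}{n+1}-1\Big)\|Qf\|_*^2. \tag{3.1}$$
*In particular, $\|f_{D+n}\|\le\max(1,A/\sqrt{n+1})\operatorname{dist}(f,V)$.*

**Theorem 3.2.** *Let $V$ satisfy* (S1) *and* (S2). *Then for every $f\in\mathcal H$ the residuals of PGA satisfy*
$$\|r_k\|^2\le\|Qf\|^2+(1-1/\kappa)^k\|Pf\|^2. \tag{3.2}$$

Neither algorithm knows $V$, so the selected atoms usually lie outside it. The next lemma controls how far outside they lie.

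**Lemma 3.3.** *Assume* (S1). *Let $\phi$ be a best atom for $r$, and let $\lambda=\|r\|_*>0$. Then*
$$\|Q(r-\lambda\phi)\|\le\|Qr\|. \tag{3.3}$$
*If* (S3) *holds as well, then*
$$\|Q\phi\|_1\le2a^2\|Qr\|_*/\lambda. \tag{3.4}$$

*Proof.* By (S1), $\langle r,P\phi\rangle\le\lambda\|P\phi\|$. Therefore
$$\langle Qr,Q\phi\rangle\ge\lambda(1-\|P\phi\|)\ge\tfrac\lambda2(1-\|P\phi\|^2)=\tfrac\lambda2\|Q\phi\|^2. \tag{3.5}$$
Expanding $\|Qr-\lambda Q\phi\|^2$ gives (3.3). By (S3), the left side of (3.5) is at most $a\|Qr\|_*\|Q\phi\|$. Hence $\|Q\phi\|\le2a\|Qr\|_*/\lambda$, and a second use of (S3) gives (3.4). $\square$

*Proof of Theorem 3.2.* By (3.3), $\|Qr_k\|\le\|Qf\|$ for all $k$. By (S2),
$$\|r_k\|^2-\|r_{k+1}\|^2=\|r_k\|_*^2\ge\frac{\|Pr_k\|^2}{\kappa}\ge\frac{\|r_k\|^2-\|Qf\|^2}{\kappa}. \tag{3.6}$$
Induction on $k$ gives (3.2). $\square$

For OMP the quantity $\|Qf_k\|$ can grow, because the coefficients of earlier atoms are recomputed. We bound this growth and show that within $D$ steps the residual comes close to $Qf$ in the norm $\|\cdot\|_1$.

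*Proof of Theorem 3.1.* Put $L=21a^2\kappa$, $\delta=\|Qf\|_*$, $G_k=f-f_k$, $\lambda_k=\|f_k\|_*$ and $U_k=\operatorname{span}\{\phi_1,\dots,\phi_k\}$. Define
$$\beta_k=\sup\{\|Qh\|_1:h\in U_k,\ \|h\|\le1\},\qquad B_k=\max\big(\delta+\|QG_k\|_1,\ \lambda_k\beta_k\big).$$
Then $B_0=\delta$ and $\|Qf_k\|_*\le B_k$. We claim that
$$\lambda_k>LB_k\quad\text{implies}\quad B_{k+1}\le LB_k\ \text{ and }\ k+1\le D. \tag{3.7}$$

Assume $\lambda_k>LB_k$ and put $\theta=B_k/\lambda_k<1/L$. Note that $\beta_k\le\theta$. Let $z$ be the component of $\phi_{k+1}$ orthogonal to $U_k$. By (3.4),
$$\|Qz\|_1\le\|Q\phi_{k+1}\|_1+\beta_k\le3a^2\theta .$$
Since $f_k\perp U_k$, condition (S2) gives
$$\lambda_k=\langle Pf_k,z\rangle+\langle Qf_k,Qz\rangle\le\lambda_k\big(\sqrt\kappa\,\|z\|+3a^2\theta^2\big).$$
As $3a^2\theta^2<\frac12$, we obtain $\|z\|\ge1/(2\sqrt\kappa)$.

The step of OMP is $G_{k+1}-G_k=\lambda_kz/\|z\|^2$, and $U_{k+1}=U_k\oplus\mathbb Rz$. Hence
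$$
\begin{aligned}
\delta+\|QG_{k+1}\|_1&\le B_k+\lambda_k\|Qz\|_1/\|z\|^2\le13a^2\kappa B_k,\\
\beta_{k+1}&\le\beta_k+\|Qz\|_1/\|z\|\le7a^2\sqrt\kappa\,\theta,\\
\lambda_{k+1}&\le\lambda_k+\lambda_k/\|z\|\le3\sqrt\kappa\,\lambda_k .
\end{aligned}
$$
These inequalities give $B_{k+1}\le LB_k$. They also give $\beta_{k+1}<1$. If $h\in U_{k+1}$ and $Ph=0$, then $\|h\|\le\|Qh\|_1\le\beta_{k+1}\|h\|$, so $h=0$. Thus $P$ maps $U_{k+1}$ injectively into $V$. Since $f_k\neq0$, we have $\dim U_{k+1}=k+1$. This proves (3.7).

Let $l$ be the first index with $\lambda_l\le LB_l$. By (3.7),
$$l\le D,\qquad B_l\le L^D\delta,\qquad\lambda_l\le L^{D+1}\delta .$$
Take a best atom $\psi$ for $Qf$ and put $h=Pf_l-QG_l+\delta\psi$. By (2.1),
$$\|h\|_1\le\kappa\lambda_l+B_l\le M:=A\delta/2 .$$
Also $f_l-h=Qf-\delta\psi$, so $\|f_l-h\|^2=\|Qf\|^2-\delta^2$. The gain $\delta^2$ is what leads to the constant $1$.

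We finish with an argument from [2, 10]. Put $b_k=\|f_k\|^2-\|f_l-h\|^2$. For $k\ge l$,
$$\|f_k\|^2=\langle f_k,f_l\rangle\le M\lambda_k+\tfrac12\big(\|f_k\|^2+\|f_l-h\|^2\big),$$
that is, $b_k\le2M\lambda_k$. This settles the case $\delta=0$, and in general it gives $b_l\le4M^2$.

Moreover $b_{k+1}\le b_k-\lambda_k^2$. As long as $b_{k+1}>0$, it follows that
$$b_{k+1}\le b_k\Big(1-\frac{b_k}{4M^2}\Big),\qquad\text{and so}\qquad\frac1{b_{k+1}}\ge\frac1{b_k}+\frac1{4M^2}.$$
Therefore $b_{D+n}\le b_{l+n}\le4M^2/(n+1)$, which is (3.1). $\square$

We return to tensors and construct the algorithm for (1.4). The plan is the one used in [3]: first obtain an estimate with a poor constant, then remove the constant by further steps.

- *First stage.* For each $i=1,\dots,d$, start with $W_i=\{0\}\subset H_i$ and repeat the following $2m$ times. Let $R_i$ be the projection onto $W_i^\perp$, acting in the $i$-th factor. If $R_if\neq0$, take a best atom $x_1\otimes\dots\otimes x_d$ for $R_if$ and replace $W_i$ by $W_i+\mathbb Rx_i$. At the end, let $g_0$ be the orthogonal projection of $f$ onto $W_1\otimes\dots\otimes W_d$.
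- *Second stage.* Apply $n$ steps of PGA to $f-g_0$, and add the resulting approximant to $g_0$. Call the sum $g$.

**Theorem 3.4.** *Let $n=\lceil(4m)^{d-1}\ln(d^2(4m)^{d+1})\rceil$. Then for every $f\in H_1\otimes\dots\otimes H_d$ the tensor $g$ has rank at most $(2m)^{d-1}+n$, and*
$$\|f-g\|\le\tau_m(f)\le\sigma_m(f).$$

The first stage is close to the elimination method of [12]. It is also an instance of the reduced basis algorithm, for which [4] proves a constant of order $2^m$ after $m$ steps. We need a polynomial constant and can afford $2m$ steps. The proof uses volume estimates in the spirit of [5, 9].

**Lemma 3.5.** *Let $K$ be a subset of a Hilbert space, all of whose points lie within distance $\delta$ of a subspace $E$ with $\dim E\le m$. Let $y_1,\dots,y_{2m}\in K$ satisfy*
$$\rho_j:=\operatorname{dist}(y_j,Y_{j-1})=\max_{y\in K}\operatorname{dist}(y,Y_{j-1}),\qquad Y_j=\operatorname{span}\{y_1,\dots,y_j\}.$$
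*Then $\rho_{2m}\le4m\delta$.*

*Proof.* The numbers $\rho_j$ are nonincreasing, and we may assume $\rho_{2m}>0$. We first show that for $1\le s\le m$ and $v_1,\dots,v_s\in K$,
$$\|v_1\wedge\dots\wedge v_s\|\le s^s\rho_1\cdots\rho_s. \tag{3.8}$$
Split each $v_l$ into its components along the first $s-1$ Gram–Schmidt vectors of $(y_j)$ and a remainder. These $s$ pieces have norms at most $\rho_1,\dots,\rho_s$, respectively. The wedge product expands into $s^s$ terms. A nonzero term uses each of the first $s-1$ directions at most once, so its norm is at most $\rho_1\cdots\rho_s$. This proves (3.8).

Next split each $y_j$ into its components in $E$ and $E^\perp$, and expand $y_1\wedge\dots\wedge y_{2m}$. Terms with more than $m$ factors from $E$ vanish, and orthogonal projection does not increase volumes. By (3.8),
$$\rho_1\cdots\rho_{2m}=\|y_1\wedge\dots\wedge y_{2m}\|\le\sum_{s=0}^m\binom{2m}{s}m^s\rho_1\cdots\rho_s\,\delta^{2m-s}.$$
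With $t=\delta/\rho_{2m}$ this gives $1\le\sum_{s\le m}\binom{2m}sm^st^{2m-s}$. If $t<1/(4m)$, the right side is at most $(4mt)^m<1$, a contradiction. $\square$

*Proof of Theorem 3.4.* The rank of $g_0$ is at most $(2m)^{d-1}$, as in Proposition 2.1. Fix $V=V_1\otimes\dots\otimes V_d$ with $\dim V_i\le m$, and put $\delta=\|Qf\|_*$.

For a unit rank-one tensor $w$ in the factors other than the $i$-th, let $f(w)\in H_i$ be the contraction of $f$ with $w$. Let $K_i$ be the set of all such vectors. Since $(Pf)(w)\in V_i$ and $\|(Qf)(w)\|\le\delta$, every point of $K_i$ lies within $\delta$ of $V_i$.

At each step of the first stage,
$$\|R_if\|_*=\max_{y\in K_i}\operatorname{dist}(y,W_i),$$
and the new vector $x_i$ is the normalized component, orthogonal to $W_i$, of a maximizing $y$. By Lemma 3.5, the final projections satisfy $\|R_if\|_*\le4m\delta$. Now
$$r:=f-g_0=\sum_{i=1}^d(I-R_1)\cdots(I-R_{i-1})R_if .$$
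Each $I-R_j$ is a contraction for $\|\cdot\|_*$, so $\|r\|_*\le4dm\delta$.

Let $\psi=\psi_1\otimes\dots\otimes\psi_d$ be a best atom for $Qf$, and put
$$V'=\bigotimes_{i=1}^d(V_i+W_i+\mathbb R\psi_i).$$
This space satisfies (S1) and (S2) with $\kappa'=(4m)^{d-1}$. It contains $g_0$ and $Pf+\delta\psi$, so $\operatorname{dist}(r,V')^2\le\|Qf\|^2-\delta^2$. Theorem 3.2, applied to $r$ and $V'$, together with (S2) gives
$$\|f-g\|^2\le\|Qf\|^2-\delta^2+\exp(-n/\kappa')\,\kappa'(4dm\delta)^2\le\|Qf\|^2 .$$
The algorithm does not depend on $V$, so we may take the infimum over $V$. $\square$

Our last theorem concerns smooth functions. It is known that the factors of an optimal low-rank approximation inherit smoothness from $f$ [24]. A rate of convergence requires control which does not deteriorate with the number of steps, and (3.3) provides it.

**Theorem 3.6.** *Let $d\ge2$ and $s>0$. Consider either $L_2(\mathbb T^d)$ with the dictionary of normalized products $u_1(x_1)\cdots u_d(x_d)$, or $L_2(B^d)$ with the dictionary of normalized ridge functions. Then PGA satisfies*
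$$\|r_k\|\le C(s,d)\,k^{-s/(d-1)}\|f\|_{H^s},\qquad f\in H^s,\ k\ge1 .$$

*Proof.* On the torus, let $V^{(m)}$ be the $d$-th tensor power of the span of the first $m$ real trigonometric functions. On the ball, let $V^{(m)}$ consist of the polynomials of degree less than $m$. In both cases (S1) and (S2) hold with $\kappa=m^{d-1}$. By Jackson's inequality, after dividing $f$ by a constant multiple of $\|f\|_{H^s}$, we have $\|f\|\le1$ and $\operatorname{dist}(f,V^{(m)})\le m^{-s}$ for all $m$.

Put $b_k=\|r_k\|^2$ and $p=(d-1)/(2s)$. If $b_{k+1}>0$, use (3.6) with $m=\lceil(2/b_k)^{1/(2s)}\rceil$. We get
$$b_{k+1}\le b_k(1-cb_k^p),\qquad c=2^{-d-p}.$$
Hence $b_{k+1}^{-p}\ge b_k^{-p}+cp$, and so $b_k\le(cpk)^{-1/p}$. $\square$

## 4 Comments and Remarks

We now examine how far these estimates can be improved. First, the linear number of steps in Zhang's theorem is impossible for tensors of order $d\ge3$, whatever constant is allowed.

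**Proposition 4.1.** *If $\dim H_i\ge m$ for all $i$, there is a tensor $f\in\Sigma_m$ such that $f_k\ne0$ and $r_k\ne0$ for all $k<\lceil m/(d-1)\rceil^{d-1}$.*

The example is a weighted tensor of polynomial multiplication. Any two of its terms are orthogonal in at least two factors; such decompositions are studied in [21].

*Proof.* Let $n=\lceil m/(d-1)\rceil$ and $t=1/(4d)$, and fix orthonormal vectors $e_0,\dots,e_{m-1}$ in each factor. Put
$$f=\sum_{0\le i_1,\dots,i_{d-1}<n}t^{\,i_1+ni_2+\dots+n^{d-2}i_{d-1}}\;e_{i_1}\otimes\dots\otimes e_{i_{d-1}}\otimes e_{i_1+\dots+i_{d-1}} .$$
The last index is at most $m-1$. Choose distinct real numbers $x_1,\dots,x_m$. By invertibility of the Vandermonde matrix, there are vectors $y_l$ with $\sum_lx_l^qy_l=e_q$ for $0\le q<m$. Then
$$f=\sum_{l=1}^m\Big(\bigotimes_{j=1}^{d-1}\sum_{i<n}\big(t^{n^{j-1}}x_l\big)^ie_i\Big)\otimes y_l\in\Sigma_m .$$

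We show that both algorithms remove the $n^{d-1}$ orthogonal terms of $f$ one at a time, in decreasing order. After rescaling, every tail of the sum has the form $u+h$. Here $u$ is a basis tensor, $h$ is a combination of basis tensors differing from $u$ in at least two factors, and $\|h\|\le t/\sqrt{1-t^2}\le1/(2d)$.

For an atom $v=v_1\otimes\dots\otimes v_d$ with unit factors, put $s_i=(1-\langle v_i,u_i\rangle^2)^{1/2}$ and $s=\max s_i$. Then
$$|\langle u+h,v\rangle|\le\sqrt{1-s^2}+\|h\|\Big(\sum_{i<j}s_i^2s_j^2\Big)^{1/2}\le1-\frac{s^2}2+\frac{s^2}{2\sqrt2}.$$
This is less than $1$ unless $v=\pm u$. So $u$ is the only best atom. $\square$

For comparison with $\tau_m$, the exponent $d-1$ cannot be lowered by any method. The following fact is essentially contained in Malykhin's paper [18]; we include the short proof.

**Proposition 4.2.** *There is $c(d)>0$ such that, if $\dim V_i=m$ and $1\le k\le c(d)m^{d-1}$, then some nonzero $f\in V_1\otimes\dots\otimes V_d$ satisfies $\sigma_k(f)\ge\|f\|/2$.*

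*Proof.* By (S1) it suffices to consider approximants whose factors lie in the $V_i$. Their $N=m^d$ coordinates are polynomials of degree $d$ in $n=dmk$ variables. Warren's theorem [25] says that, for $N\ge n$, such polynomials produce at most $(4\mathrm edN/n)^n$ sign patterns in $\{\pm1\}^N$. For small $c(d)$ this is at most $\exp(N/10)$.

A random sign vector differs from a given one in fewer than $N/4$ places with probability at most $\exp(-N/8)$. So some $f\in\{\pm1\}^N$ differs from each of these patterns in at least $N/4$ places. Approximants without zero coordinates are dense among all approximants, and hence $\sigma_k(f)^2\ge N/4$. $\square$

Since $\tau_m(f)=0$ here, the number of terms in Theorem 3.4 is optimal for $\tau_m$ up to the logarithm. Applied to trigonometric polynomials, for which $\|f\|_{H^s}\le Cm^s\|f\|$, the proposition shows that the supremum of $\sigma_k$ over the unit ball of $H^s(\mathbb T^d)$ is at least $ck^{-s/(d-1)}$. Maiorov [17] proved the same lower bound for ridge functions on $B^d$. Thus both rates in Theorem 3.6 are optimal, even among all $k$-term approximations.

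The constant $A$ in Theorem 3.1 grows at least exponentially with $D$, and further steps reduce it only by the factor $\sqrt{n+1}$. For general dictionaries both features are unavoidable.

**Proposition 4.3.** *For all integers $p,N\ge1$ there are a finite dictionary, a $(16p,2)$-stable subspace $V$ of dimension $2p$, and $f\notin V$ such that every run of OMP satisfies*
$$\|f_{2p+n}\|\ge\frac{3^p}{2\sqrt{n+1}}\operatorname{dist}(f,V),\qquad0\le n\le N .$$

*Proof.* Let $\gamma=\sqrt3/2$. Let $V$ be an orthogonal sum of $p$ planes, the $j$-th spanned by unit vectors $u_j,v_j$ with $\langle u_j,v_j\rangle=-\gamma$. Let $\xi,\zeta,e_1,\dots,e_N$ be an orthonormal basis of $V^\perp$. Define $g\in V$ by $\langle g,u_j\rangle=2^{-j}$ and $\langle g,v_j\rangle=0$. For small $\varepsilon>0$ put
$$f=g+\varepsilon\xi,\qquad\mu_j=\gamma2^{-j},\qquad q_j=(-3)^{j-1}\varepsilon/\mu_j .$$
The dictionary consists of the following vectors and their negatives:
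$$u_j,\qquad v_j,\qquad\tilde v_j=\frac{v_j+q_j\xi}{\sqrt{1+q_j^2}},\qquad\frac{\xi\pm\sqrt3\,\zeta}2,\qquad w_i=\frac{\xi+e_i}{\sqrt2}.$$
Condition (S1) is clear. Condition (S2) holds because the Gram matrix of the $u_j,v_j$ has least eigenvalue $1-\gamma>1/8$. Condition (S3) holds because $\|\xi\|_1\le2$.

For $\varepsilon=0$, OMP selects $u_1,v_1,u_2,v_2,\dots$ without ties. The atom $v_j$ is selected with scalar product $\mu_j$ and receives the coefficient $\mu_j/(1-\gamma^2)=4\mu_j$. By continuity, for small $\varepsilon$ the only question in the first $2p$ steps is whether $v_j$ or $\tilde v_j$ is selected.

Suppose that $\tilde v_1,\dots,\tilde v_{j-1}$ were selected. Then
$$\langle f_{2j-1},\xi\rangle=\varepsilon-\sum_{i<j}4\mu_iq_i+o(\varepsilon)=\mu_jq_j+o(\varepsilon),\qquad\langle f_{2j-1},v_j\rangle=\mu_j+o(1).$$
Hence $\langle f_{2j-1},\tilde v_j-v_j\rangle=\mu_jq_j^2/2+o(\varepsilon^2)>0$, and $\tilde v_j$ is selected. After $2p$ steps we have $Qf_{2p}=((-3)^p\varepsilon+o(\varepsilon))\xi$. Orthogonality to all $u_j,\tilde v_j$ gives $Pf_{2p}=O(\varepsilon^2)$.

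As $\varepsilon\to0$, the span of the selected atoms tends to $V$ and the rescaled residual tends to $\xi$. In this limit, after $w_{i_1},\dots,w_{i_n}$ have been selected, the residual is
$$\frac{\xi-e_{i_1}-\dots-e_{i_n}}{n+1}.$$
Its norm is $(n+1)^{-1/2}$. Its scalar product with an unused $w_i$ is $1/(\sqrt2(n+1))$, and with every other atom it is at most $1/(2(n+1))$. So for small $\varepsilon$ the next $N$ steps select the $w_i$, up to sign. Since $\operatorname{dist}(f,V)=\varepsilon$, the estimate follows by continuity. $\square$

We add two remarks on PGA for tensors.

*The last term in (1.3) cannot be omitted.* Identify symmetric $2\times2\times2$ tensors with binary cubic forms, and take $f=x^2y$, for which $\sigma_2(f)=0$. By Banach's theorem [1], every symmetric tensor has a symmetric best atom, so we may run PGA with symmetric atoms. Each new residual has a multiple zero in the direction just selected, and $f$ has a multiple zero too. If the run ended, its last two atoms would be orthogonal cubes. A combination of two such cubes with nonzero coefficients has no multiple zero. So the run never ends.

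*The greedy step may be relaxed.* Suppose that each selected atom $\phi$ satisfies $\langle r_k,\phi\rangle\ge t\|r_k\|_*$ for a fixed $t\in(0,1]$, and that $\langle r_k,\phi\rangle$ cannot be increased by changing a single unit factor of $\phi$. Let $Q_i$ be the projection onto $V_i^\perp$ in the $i$-th factor. The proof of (3.3) applies to each $Q_i$, so
$$\|Qr_k\|^2\le\sum_i\|Q_ir_k\|^2\le\sum_i\|Q_if\|^2\le d\|Qf\|^2 .$$
As in (3.6), we obtain
$$\|r_k\|^2\le d\,\tau_m(f)^2+(1-t^2m^{1-d})^k\|f\|^2 .$$

Two questions about OMP for rank-one tensors of order $d\ge3$ remain open here. By (1.2) and Proposition 4.1, the least $\eta(m)$ for which (1.1) holds in all dimensions lies between $(m/(d-1))^{d-1}$ and $m^d$, and we do not know its exact order. Also, Theorem 3.4 modifies the algorithm, while the dictionary in Proposition 4.3 is not a tensor dictionary. Neither result answers the following question.

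**Problem.** For fixed $d\ge3$, does OMP itself satisfy (1.1) with bounded $C_m$ and with $\eta(m)$ polynomial in $m$?
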